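# A Converse Theorem for Hybrid Stability Certificates in AC Grids with Stable Bus Admittances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallinan and Lestas treat unstable subsystems in AC grids by giving each bus a filter that blends its power and impedance models. Stability is certified when the resulting *hybrid* buses are stable and no characteristic locus meets the ray $(-\infty,-1]$. We ask whether every stable grid passes this test for some choice of filters. We prove that it does, for any topology and any device order, under three main assumptions: the buses carry power and have stable admittances that grow linearly at high frequency; a sign condition holds at zero frequency; and the unstable poles that appear as buses are successively replaced by infinite buses are distinct and non-real. No timescale separation is needed. The proof closes the two channels of consecutive buses in an interleaved order, which avoids the sequential minimum-phase hypothesis of classical decentralised design. The underlying matrix statement is false with one channel per bus. We also construct a stable grid, violating only the third assumption, that no filters can certify. Our filters act locally, but they are designed from a model of the whole grid and we do not bound their order.

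## I. Introduction

Decentralised stability tests for AC grids usually require each subsystem to be stable. Hallinan and Lestas showed that this often fails in well-behaved grids: droop control can destabilise the impedance ($IV$) model of a bus, and a passive series element can destabilise its power ($PQ$) model [2], [3]. Their remedy is a hybrid model, in which a local filter passes from one description to the other as the frequency rises. The criteria of [1] are then used to keep the characteristic loci of this model off the ray $(-\infty,-1]$.

Related loop transformations appear in [4]–[6], and [7] searches for certificates by semidefinite programming. All of these give sufficient conditions. In [2], suitable filters are expected on grounds of timescale separation, and [5] leaves the systematic choice of transformation open. When such a test fails on a stable grid, one therefore cannot tell whether the filters were poorly chosen or whether no local filters could succeed. We know of no earlier answer to this question. Converse results for quadratic constraints [8], [9] produce a multiplier for a given feedback loop, whereas here the loop itself must be chosen, one bus at a time.

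We first determine exactly when a single bus has a stable hybrid model. The criterion is the parity interlacing property of [10], and it always holds for a bus with a stable admittance.

We then turn to the loci. The closest earlier tools are the diagonal scaling theorem of Fisher and Fuller [11] and its dynamic counterpart, sequential loop closing [12], [13]. This approach needs every leading principal minor of the plant to be minimum phase. For a grid, closing one bus at a time would require stability at every stage as the buses are released from infinite buses, which excludes the case in which the buses stabilise one another. We show that two channels per bus are enough to admit that case. Unstable zeros of the intermediate minors can be bypassed if they are distinct and non-real, subject to a sign condition at zero frequency.

This leads to our main result. For loaded buses with stable, linearly growing admittances, and under the two conditions just described, a grid is stable if and only if some hybrid representation certifies it. The result shows what the representation can achieve. It does not supply a plug-and-play design rule.

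Finally, we show that the restriction to non-real zeros cannot simply be deleted. Real zeros can create a winding obstruction that defeats filters of every order.

Section II collects background results and Section III describes the model. Section IV develops the interleaving argument, Section V states the converse theorem, and Section VI studies a two-bus grid. The longer proofs are in the Appendix.

## II. Mathematical Background

### A. Notation and Definitions

Let $\mathbb C_+$ be the open right half-plane and let $\Omega=\bar{\mathbb C}_+\cup\{\infty\}$, which is compact. We write $\sigma(\cdot)$ for the spectrum, $e_1,e_2$ for the standard basis of $\mathbb R^2$, and

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \chi(s)=\frac{s}{1+s},\qquad z(s)=\frac{1-s}{1+s}.$$

The set $\mathbf{RH}_\infty$ consists of the real-rational functions with no poles in $\Omega$. A square matrix is a *unit* if it and its inverse have entries in $\mathbf{RH}_\infty$. A scalar unit is *positive* if it is positive on $[0,\infty]$. A vector or matrix *vanishes* at a point if all its entries do. *Block-diagonal* always refers to $2\times2$ blocks.

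We use two standard facts. First, a vector in $\mathbf{RH}_\infty^2$ that vanishes nowhere on $\Omega$ is a column of a unit [14]. Second, a function that is continuous on $\Omega$, analytic in $\mathbb C_+$ and real on $[0,\infty]$ is a uniform limit of real polynomials in $z$.

### B. Stabilisation, Interpolation and Scaling

**Lemma 1** ([10], [14, Section 5.3]). *Let $A,B\in\mathbf{RH}_\infty^{m\times m}$, with $\det A\not\equiv0$ and $[A\ \ B]$ of full row rank on $\Omega$. Some $K\in\mathbf{RH}_\infty^{m\times m}$ makes $A+BK$ a unit if and only if $\det A$ has the same sign at all points of $[0,\infty]$ where $B$ vanishes.*

The next lemma lets us adjust a design at zero or infinite frequency.

**Lemma 2.** *Let $\mathcal O\subset\Omega\times\mathbb C^m$ be open and contain the graph of $x\in\mathbf{RH}_\infty^m$. Let $s_0\in\{0,\infty\}$, and let $\gamma:[0,1]\to\mathbb R^m$ be a path from $x(s_0)$ with $(s_0,\gamma(t))\in\mathcal O$ for all $t$. Then $\mathcal O$ contains the graph of some $\hat x\in\mathbf{RH}_\infty^m$ with $\hat x(s_0)=\gamma(1)$. It can be chosen equal to $x$ at the other point of $\{0,\infty\}$, and arbitrarily close to $x$ outside any given neighbourhood of $s_0$.*

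*Proof:* See Appendix A.

We also need a uniform version of the scaling argument of [11].

**Lemma 3.** *Let $T(s)$ be a bounded $m\times m$ matrix function whose first $m-1$ leading principal minors equal $1$. As $\epsilon\downarrow0$, the eigenvalues of $\mathrm{diag}(\epsilon,\dots,\epsilon^m)T(s)$ are $\epsilon^k(1+o(1))$ for $1\le k<m$, together with $\epsilon^m\det T(s)\,(1+o(1))$, uniformly in $s$.*

*Proof:* See Appendix B.

## III. Grid Model

### A. Review of the Hybrid Model

We use the model of [2] with $n$ buses. The $2\times2$ transfer function $G_i(s)$ maps $-[\Delta P_i,\Delta Q_i]^T$ to $[\Delta\delta_i,\Delta V_i/V_i^\star]^T$. The loop is closed by

$$N(s)=U^\dagger Y_N(s)U^\ddagger+W,\qquad W=\oplus_iW_i,\qquad W_i=\begin{bmatrix}-Q_i^\star&P_i^\star\\P_i^\star&Q_i^\star\end{bmatrix}.$$

Here $Y_N$ is the network admittance, and $U^\dagger$, $U^\ddagger$ are block-diagonal with blocks

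$$U_i^\dagger=\begin{bmatrix}v_i^{D\star}&v_i^{Q\star}\\v_i^{Q\star}&-v_i^{D\star}\end{bmatrix},\qquad U_i^\ddagger=\begin{bmatrix}-v_i^{Q\star}&v_i^{D\star}\\v_i^{D\star}&v_i^{Q\star}\end{bmatrix}.$$

The bus impedance is $Z_i=U_i^\ddagger(I+G_iW_i)^{-1}G_iU_i^\dagger$. Put $E(x)=\mathrm{diag}(x,1)$, $E_B(x)=I_n\otimes E(x)$ and $r=\mathbf 1_n\otimes e_1$. The following assumption is in force throughout.

**Assumption 1.** $N\in\mathbf{RH}_\infty^{2n\times2n}$ and $N(0)r=0$. At each bus, $(P_i^\star,Q_i^\star)\ne0$, $G_i$ is strictly proper, and $C_i(s):=E(s)G_i(s)$ is analytic and invertible at $s=0$.

The identity $N(0)r=0$ expresses rotational symmetry, and $C_i(0)$ is the matrix of steady-state droop gains. Each $W_i$ is invertible. Shunt capacitors are counted as part of the buses.

A *filter* is a matrix $F_i\in\mathbf{RH}_\infty^{2\times2}$ with $F_i(0)=0$ and $F_i(\infty)=I$. We place no restriction on its transition band. With $F=\oplus_iF_i$, the hybrid buses, network and return ratio are

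$$\widetilde G_i=(I+G_iW_iF_i)^{-1}G_i,\qquad \widetilde N=N-WF,\qquad \widetilde L=(\oplus_i\widetilde G_i)\widetilde N .$$

**Definition 1.** A filter is *stabilising* if $\widetilde G_i$ has no poles in $\Omega\setminus\{0\}$ and at most one at $0$. A family of stabilising filters is *certifying* if

$$-1\notin\sigma(\tau\widetilde L(s))\qquad\text{for all }\tau\in[0,1],\ s\in\Omega\setminus\{0\}.\tag{1}$$

In [2], condition (1) is imposed on Nyquist contours with arbitrarily small indentations at the origin. This is equivalent, because the number of zeros of $\det(I+\tau\widetilde L)$ inside such a contour is then independent of $\tau$, and hence zero. Every criterion in [2] works by establishing (1).

### B. Existence of Stable Hybrid Buses

**Proposition 4.** *Under Assumption 1, bus $i$ has a stabilising filter if and only if $G_i$ has an even number of real poles, counted by McMillan degree, between any two points of $(0,\infty]$ at which $G_i$ vanishes.*

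*Proof:* See Appendix C.

A stabilising filter can therefore fail to exist only if all four entries of $G_i$ share a finite positive zero. The distance between the unstable $IV$ and $PQ$ poles plays no part.

### C. Clamped Grids

**Assumption 2.** Each $H_i:=G_i^{-1}$ has no poles in $\bar{\mathbb C}_+$, and $H_i(s)/s$ has a finite invertible limit as $s\to\infty$.

Since $H_i+W_i=U_i^\dagger Z_i^{-1}U_i^\ddagger$, this says that the bus admittance is stable and grows linearly, as it does with a terminal capacitance. Both $Z_i$ and $G_i$ may be unstable.

Let $H=\oplus_iH_i$ and $C_0=\oplus_iC_i(0)$, and define

$$M=\frac{C_0(H+N)}{1+s},\qquad X=\frac{C_0(H+WF)}{1+s}.$$

Both matrices have entries in $\mathbf{RH}_\infty$. We have $M(0)r=0$, and $M(\infty)$ is block-diagonal and invertible. Direct substitution gives

$$I+\tau\widetilde L=X^{-1}\big[(1-\tau)X+\tau M\big].\tag{2}$$

Let $\Delta_k$ be the leading $2k\times2k$ minor of $M$, with $\Delta_0=1$. The grid is *stable* if the only zero of $\Delta_n$ in $\Omega$ is a simple zero at the origin. This is internal stability apart from the rotational mode. For $k<n$, the zeros of $\Delta_k$ in $\Omega$ are the unstable poles of the *clamped grid*, in which buses $k+1,\dots,n$ are replaced by infinite buses.

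We label the two channels of bus $k$ by $\delta_k$ (angle) and $v_k$ (voltage).

**Assumption 3.** (a) Every principal minor of $M(0)$ that omits at least one angle channel is positive. (b) $\Delta_n'(0)>0$.

The other principal minors are zero, because $M(0)r=0$. Part (a) holds, for example, if $C_0$ is positive diagonal and the droop-augmented power-flow Jacobian $H(0)+N(0)$ is symmetric positive semidefinite with kernel spanned by $r$. Since $M'(0)r=r+C_0N'(0)r$, part (b) follows from (a) when the frequency sensitivity $N'(0)r$ of the network is small enough.

**Assumption 4.** For some numbering of the buses, the zeros of $\Delta_1\cdots\Delta_{n-1}$ in $\Omega$ are simple and lie off $[0,\infty]$.

We fix such a numbering. Every clamped grid may have arbitrarily many oscillatory instabilities.

## IV. Interleaved Loop Closing

By (2), we need a block-diagonal $X$ such that $X^{-1}M$ has no negative eigenvalues. Lemma 3 would provide one if the proper leading minors of $M$ were units. However, block-diagonal units cannot remove a zero of $\Delta_k$. We avoid these minors by ordering the channels as

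$$v_1,\ v_2,\ \delta_1,\ v_3,\ \delta_2,\ \dots,\ v_n,\ \delta_{n-1},\ \delta_n.\tag{3}$$

Every nonempty proper initial segment of (3) splits some bus, so its minor can be altered by mixing the two channels of that bus. The results of this section concern general transfer matrices.

**Theorem 5.** *Let $M\in\mathbf{RH}_\infty^{2n\times2n}$ satisfy Assumptions 3(a) and 4, and let $\det M=\chi^\ell u$, where $\ell\in\{0,1\}$ and $u$ is a positive unit. Then there are block-diagonal units $T_L,T_R$, equal to $I$ at $s=0$, such that all proper leading principal minors of $T_LMT_R$ in the order (3) are positive units.*

*Proof:* See Appendix D.

**Corollary 6.** *Under the hypotheses of Theorem 5, there are block-diagonal units $K_\epsilon$, with $K_\epsilon(0)$ positive diagonal, such that the eigenvalues of $K_\epsilon M$ are*

$$\epsilon^k(1+o(1))\quad(1\le k<2n),\qquad \epsilon^{2n}\chi^\ell(1+o(1)),$$

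*uniformly on $\Omega$ as $\epsilon\downarrow0$.*

*Proof:* Scale the rows of $T_LMT_R$ by positive units so that its proper leading minors in the order (3) equal $1$ and its determinant is $\chi^\ell$. Then apply Lemma 3. If $D_\epsilon$ is the combined scaling, take $K_\epsilon=T_RD_\epsilon T_L$. ∎

For $\ell=0$ and small $\epsilon$, the matrix $K_\epsilon$ is a stable, minimum-phase, decentralised controller that stabilises $M$ at every positive gain. The second channel is essential for this conclusion.

**Lemma 7.** *Let*

$$M_1=\begin{bmatrix}a&1\\a^2-10^{-4}&a\end{bmatrix},\qquad a(s)=\frac{s^2-2s+2}{(s+1)^2}.$$

*For every diagonal unit $K$, the matrix $KM_1$ has a negative eigenvalue at some point of $\mathbb C_+$.*

*Proof:* See Appendix E.

The matrix $M_1$ is a unit, its principal minors are positive on $[0,\infty]$, and $a$ has only the simple zeros $1\pm j$. It thus meets the one-channel analogue of our hypotheses. If each of its two stations is given a second, uncoupled channel with transfer function $1$, then Corollary 6 applies and the obstruction disappears.

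## V. Converse Stability Criterion

It remains to match the values that a filter must take at $0$ and $\infty$. The origin needs care, since both $X$ and $M$ are singular there.

**Theorem 8.** *Under Assumptions 1–4, the grid is stable if and only if it has a certifying family of filters.*

*Moreover, if the grid is stable, then for any $0<\omega_1<\omega_2<\infty$ and $c>0$ the certifying family can be chosen so that all eigenvalues of $\widetilde L(j\omega)$ have real part greater than $c$ for $\omega\in[\omega_1,\omega_2]$.*

*Proof:* See Appendix F.

A standard quadratic separator [8] puts this certificate in the bus-level form of [2].

**Corollary 9.** *Let a stable grid satisfy Assumptions 1–4, and choose certifying filters. At each $s\in\Omega\setminus\{0\}$ there are Hermitian $4\times4$ matrices $\Pi^i$ such that*

$$\begin{bmatrix}\widetilde G_i\\I\end{bmatrix}^*\Pi^i\begin{bmatrix}\widetilde G_i\\I\end{bmatrix}>0,\qquad \begin{bmatrix}I\\-\tau\widetilde N\end{bmatrix}^*\Pi\begin{bmatrix}I\\-\tau\widetilde N\end{bmatrix}\le0$$

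*for all $i$ and all $\tau\in[0,1]$. Here each of the four blocks of $\Pi$ is the direct sum of the corresponding blocks of the $\Pi^i$.*

*Proof:* Take $\Pi^i=\eta I-[I\ \ {-\widetilde G_i}]^*[I\ \ {-\widetilde G_i}]$. The two expressions become $\eta(I+\widetilde G_i^*\widetilde G_i)$ and $\eta(I+\tau^2\widetilde N^*\widetilde N)-(I+\tau\widetilde L)^*(I+\tau\widetilde L)$. By (1), any sufficiently small $\eta>0$ works. ∎

**Remark 1.** The second part of Theorem 8 holds however close the grid is to instability. The distance of the hybrid loci from $-1$ over a given band is therefore not, by itself, a robustness margin of the physical grid.

**Remark 2.** The filters and multipliers depend on the whole grid. The filters may have high order and gain, and their slope at the origin changes the apparent frequency droop of the hybrid buses. We make no claim that multipliers fixed in advance by a grid code will be feasible.

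## VI. Case Study: A Two-Bus Grid

Consider two buses at voltage $[1,0]^T$, each feeding a unit resistive load. They are joined by a line of unit reactance and resistance $\rho>0$, and time is scaled so that $\omega_0=1$. With $\Theta(s)=I+(\rho+s)J$, we obtain

$$H+N=\begin{bmatrix}A_1&-\Theta^{-1}\\-\Theta^{-1}&A_2\end{bmatrix},\qquad A_i=H_i+W_i-J+\Theta^{-1},\qquad W_i=\begin{bmatrix}0&1\\1&0\end{bmatrix}.\tag{4}$$

It follows that

$$\det(H+N)=\frac{\det R}{(\det\Theta)^2},\qquad R:=I-A_1\Theta A_2\Theta.\tag{5}$$

**Proposition 10.** *On this network:*

*(a) There are devices for which the grid is stable and Assumptions 1–4 hold, but no scalar filter $F_1=f(s)I$ is stabilising.*

*(b) There are devices for which the grid is stable, Assumptions 1–3 hold, and both buses have stabilising filters, but no family of filters is certifying.*

*Proof:* See Appendix G.

The case study of [2] uses scalar filters. Part (a) shows that Theorem 8 covers grids that no such filter can certify.

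In part (b), $\Delta_1$ is negative between two simple real zeros. Any certificate limits the net rotation of $R(s)$ over that interval to less than $5\pi$, whereas the stable grid we construct has rotation $6\pi$. The devices in both parts are mathematical constructions and are not intended as models of existing equipment.

## VII. Conclusion

We have shown that, under Assumptions 1–4, the hybrid representation and the ray condition lose nothing: local filters exist that certify every stable grid. This includes grids in which the interconnection suppresses oscillatory instabilities of every clamped grid, and the proof relies on each AC bus having two channels. When the suppressed instabilities are real, a certificate may not exist.

We have not shown that Assumptions 2 and 3, or the simplicity requirement in Assumption 4, are necessary. Unstable admittances and bounds on the filter order remain open.

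## Appendix

### A. Proof of Lemma 2

The substitution $s\mapsto1/s$ reduces the claim to $s_0=0$. By Weierstrass approximation, we may take $\gamma$ to be a real polynomial with the same endpoints. By compactness, for all small $\eta>0$,

$$(s,\ x(s)+\gamma(t)-\gamma(0))\in\mathcal O$$

whenever $s\in\Omega$, $|s|\le\eta$, and $t\in\mathbb C$ is within $\eta$ of $[0,1]$.

Put $t(s)=1/(1+(s/\epsilon)^\alpha)$. For small $\alpha>0$, all its values on $\Omega$ lie within $\eta$ of $[0,1]$, independently of $\epsilon$. Also $t(0)=1$, $t(\infty)=0$, and $t\to0$ uniformly on $|s|\ge\eta$ as $\epsilon\downarrow0$. Thus $x+\gamma(t)-\gamma(0)$ has every required property except rationality. Approximate it by a real polynomial in $z$, and restore its values at $0$ and $\infty$ by adding a small affine function of $z$. ∎

### B. Proof of Lemma 3

Expanding in principal minors, the $l$th elementary symmetric function of the eigenvalues is $\epsilon^{l(l+1)/2}(1+O(\epsilon))$ for $l<m$. For $l=m$ it is $\epsilon^{m(m+1)/2}\det T$.

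Fix $k<m$ and substitute $\lambda=\epsilon^k\zeta$ in the characteristic polynomial. The $l$th term carries the power $l(l+1)/2+k(m-l)$ of $\epsilon$, which is smallest exactly at $l=k-1$ and $l=k$. After division by that power, the polynomial is $\pm\zeta^{m-k}(\zeta-1)+O(\epsilon)$. Rouché's theorem gives a root $\zeta=1+o(1)$, uniformly in $s$. The last eigenvalue follows from the determinant. ∎

### C. Proof of Proposition 4

Drop the bus index and take a left coprime factorisation $G=A^{-1}B$ over $\mathbf{RH}_\infty$. With $K=WF$, the factorisation $\widetilde G=(A+BK)^{-1}B$ is also coprime. Hence the poles of $G$ and $\widetilde G$ in $\Omega$ are the zeros of $\det A$ and $\det(A+BK)$, respectively. Moreover, $G$ and $B$ vanish at the same points.

If $F$ is stabilising, $\det(A+BK)$ has constant sign on $(0,\infty]$. It equals $\det A$ wherever $B$ vanishes, which proves necessity.

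For sufficiency, write $[A\ \ B]=T[E\ \ C]$ near $0$, where $T=BC^{-1}$ is analytic. Coprimeness makes $T(0)$, and hence $B(0)$, invertible. Lemma 1 therefore gives a $K\in\mathbf{RH}_\infty^{2\times2}$ for which $V=A+BK$ is a unit.

The real invertible matrices have two path components, distinguished by the sign of the determinant. So $K(0)$ can be joined to one of $K_0=\pm C(0)^{-1}e_1e_1^T$ by a path along which $A(0)+B(0)K$ stays invertible. By Lemma 2, we may assume $K(0)=K_0$.

Since $A(0)e_1=0$, the function $g=e_1^TV^{-1}BK_0e_1$ satisfies $g(0)=1$. Put $K_\epsilon=K-\epsilon K_0/(s+\epsilon)$, which vanishes at $0$. The rank-one determinant formula gives

$$\det(A+BK_\epsilon)=\det V\cdot\frac{s}{s+\epsilon}\left(1+\epsilon\,\frac{1-g(s)}{s}\right).$$

For small $\epsilon$, this is $\chi$ times a unit.

Finally, add $(W-K_\epsilon(\infty))s/(s+\omega)$ to $K_\epsilon$. Since $B$ is strictly proper, the determinant changes by $O(|\chi(s)|/\omega)$ uniformly on $\Omega$. For large $\omega$ it is still $\chi$ times a unit. Multiplying the resulting matrix by $W^{-1}$ gives a stabilising filter. ∎

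### D. Proof of Theorem 5

We construct $p_k,q_k\in\mathbf{RH}_\infty^2$, vanishing nowhere on $\Omega$, with $p_k(0)=q_k(0)=e_2$. Then $p_k^T$ can be completed as the second row, and $q_k$ as the second column, of units that equal $I$ at $0$. These are the $k$th blocks of $T_L$ and $T_R$.

Up to positive units, the proper leading minors in the order (3) are

$$\nu_k=p_k^T\Phi_kq_k\quad(1\le k\le n),\qquad \mu_k=p_k^T\Psi_kq_k\quad(2\le k\le n).$$

Here $\nu_k$ uses buses $1,\dots,k-1$ and the channel $v_k$, while $\mu_k$ uses buses $1,\dots,k-2$ and the channels $v_{k-1},v_k$. Fully included buses are left untransformed in these definitions. The entries of the $2\times2$ matrices $\Phi_k,\Psi_k$ are bordered minors, so they lie in $\mathbf{RH}_\infty$. The matrix $\Phi_k$ depends only on $M$, and $\Psi_k$ is bilinear in $(p_{k-1},q_{k-1})$. Set $\Psi_1=\Phi_1$, $\mu_1=\nu_1$ and $\nu_0=1$.

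The hypotheses give $\Delta_k>0$ on $[0,\infty]$ for $k<n$, and $\Delta_n>0$ on $(0,\infty]$. Sylvester's identity gives $\det\Phi_k=\Delta_{k-1}\Delta_k$. Hence $\Phi_k$ is invertible on $(0,\infty]$. It also vanishes nowhere on $\Omega$, since its determinant has only simple zeros there.

We proceed by induction on $k$. Suppose that $\nu_i,\mu_i$ are positive units for $i<k$ and that $\Psi_k$ vanishes nowhere on $\Omega$. This holds for $k=1$. Assumption 3(a) gives

$$e_2^T\Phi_k(0)e_2>0,\qquad e_2^T\Psi_k(0)e_2>0,\qquad\det\Psi_k(0)>0.\tag{6}$$

For $k\ge2$, the last quantity is, by Sylvester's identity, a product of two principal minors of $M(0)$ that omit $\delta_{k-1}$.

*Step 1: choosing $q_k$ on the real axis.* For $k\ge2$, both $\Phi_k/\Delta_{k-1}$ and $\Psi_k/\nu_{k-1}$ are Schur complements onto bus $k$. They differ only by the elimination of the single channel $\delta_{k-1}$. Therefore

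$$D:=\Psi_k/\nu_{k-1}-\Phi_k/\Delta_{k-1}$$

has rank at most one. For $k=1$ it is zero. After clearing denominators and common factors, we obtain $q^0\in\mathbf{RH}_\infty^2$, vanishing nowhere on $\Omega$, with $Dq^0=0$.

Call $q\in\mathbb R^2$ *admissible* at $s\in[0,\infty]$ if the segment from $\Phi_k(s)q$ to $\Psi_k(s)q$ avoids the origin. This is an open condition on $(s,q)$. For $s>0$, both $\pm q^0(s)$ are admissible, because their two images are nonzero positive multiples of each other.

A vector is inadmissible exactly when it lies in the kernel of $\Phi_k/\Delta_{k-1}+\theta D$ for some $\theta\in[0,1]$. For $s>0$, the determinant of this matrix is affine in $\theta$ and nonzero at $\theta=0$. The matrix is thus singular for at most one $\theta$, and it then has rank one. So the inadmissible set is either the origin or a line through it. Every admissible vector can consequently be joined, through admissible vectors, to one of $\pm q^0(s)$.

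By (6), $e_2$ is admissible on some interval $[0,s_1]$ with $s_1>0$. Take a joining path at $s_1$, traverse it over a sufficiently short interval, and follow $\pm q^0$ thereafter. This gives a continuous admissible $q(s)$ on $[0,\infty]$ with $q(0)=e_2$. By Weierstrass approximation in $z$, we may take $q\in\mathbf{RH}_\infty^2$.

*Step 2: removing complex zeros.* The vectors $\Phi_kq$ and $\Psi_kq$ can vanish only at the finitely many zeros of $\det\Phi_k\det\Psi_k$ in $\Omega$, and they do not vanish at $0$. Replace $q$ by $q+\chi c$ with $c\in\mathbb R^2$. Neither matrix vanishes anywhere, so the values of $c$ that leave a zero lie in finitely many proper affine subspaces. A small $c$ outside them preserves admissibility. Call the result $q_k$.

*Step 3: choosing $p_k$.* We use the reduction of two-plant stabilisation to strong stabilisation [15]. Let $V$ be a unit with first column $\Phi_kq_k$, and write $\Psi_kq_k=V[w_1,w_2]^T$. By Step 2, $w_1$ and $w_2$ have no common zero in $\Omega$. By admissibility, $w_1>0$ at each zero of $w_2$ in $[0,\infty]$.

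Let $[\alpha,\beta]=e_2^TV(0)$, so that $\alpha>0$ by (6). For $h\in\mathbf{RH}_\infty$, put $p_k^T=[\alpha,\ \beta+\chi h]V^{-1}$. Then $p_k(0)=e_2$ and

$$\nu_k=\alpha,\qquad\mu_k=(\alpha w_1+\beta w_2)+h\,\chi w_2 .$$

The function $\alpha w_1+\beta w_2$ is positive at $0$ by (6). It is nonzero at every zero of $w_2$ in $\Omega$, and positive at those in $[0,\infty]$. Lemma 1 therefore provides an $h$ for which $\mu_k$ is a positive unit.

*Step 4: preparing the next bus.* Let $k<n$. We must arrange that $\Psi_{k+1}$ vanishes nowhere. It does not vanish at $0$, by Assumption 3(a).

In the transformed matrix on buses $1,\dots,k+1$, eliminate buses $1,\dots,k-1$ and the channel $v_k$. This is possible throughout $\Omega$, since $\nu_k$ is a unit. It leaves a $3\times3$ matrix with the $2\times2$ block $\Psi_{k+1}/\nu_k$, and that matrix is singular if the block vanishes. Hence $\Psi_{k+1}$ can vanish only at the finitely many zeros $\zeta\neq0$ of $\Delta_{k+1}$.

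At such a point, $\Delta_{k-1}\Delta_k\ne0$ by Assumption 4. Let $S=[S_{ab}]$ be the $4\times4$ Schur complement on buses $k,k+1$ obtained from $M(\zeta)$ by eliminating the earlier buses. Then $S_{11}$ is invertible, and $S$ has rank three because the zero is simple. At $\zeta$,

$$\Psi_{k+1}=\Delta_{k-1}\big[(p_k^TS_{11}q_k)S_{22}-S_{21}q_kp_k^TS_{12}\big].$$

This bilinear expression is not identically zero. If $S_{12}$ and $S_{21}$ are both nonzero, choose nonzero $p,q$ with $p^TS_{11}q=0$, $p^TS_{12}\ne0$ and $S_{21}q\ne0$. Only two directions of $q$, at most, are excluded by these requirements. If instead $S_{12}$ or $S_{21}$ is zero, rank three forces $S_{22}\ne0$, and any $p,q$ with $p^TS_{11}q\ne0$ will do.

A nonzero polynomial cannot vanish on an open set of real arguments. We can therefore add $\chi c$ to $p_k$ and $\chi c'$ to $q_k$, with $c,c'\in\mathbb R^2$ arbitrarily small, so that $\Psi_{k+1}(\zeta)\ne0$ at every such $\zeta$. Small changes keep $\nu_k$ and $\mu_k$ positive units. This completes the induction. ∎

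### E. Proof of Lemma 7

Suppose the eigenvalues $\lambda_1,\lambda_2$ of the unit $KM_1$ avoid $(-\infty,0]$ throughout $\mathbb C_+$. With principal square roots, the functions $h_\pm=\lambda_1^{\pm1/2}+\lambda_2^{\pm1/2}$ are analytic, have positive real part, and are real on the real axis. They satisfy

$$h_+h_-=2+\frac{\mathrm{tr}(KM_1)}{\lambda_1^{1/2}\lambda_2^{1/2}}.$$

At $s=1+j$ the trace is zero, so $h_+h_-=2$. At $s=1$, the diagonal entries $k_1,k_2$ of $K$ have the same sign, since $\det(KM_1)>0$. The fraction there has modulus $25|k_1+k_2|/\sqrt{k_1k_2}\ge50$, so $h_+(1)h_-(1)\ge48$.

Harnack's inequality gives

$$\Re h_\pm(1+j)\ge\frac{\sqrt5-1}{\sqrt5+1}\,h_\pm(1)>\frac{h_\pm(1)}{3}.$$

Hence $2>48/9$, a contradiction. ∎

### F. Proof of Theorem 8

If the filters are certifying, $X$ is invertible on $\Omega\setminus\{0\}$. By (2) with $\tau=1$, so is $M$. Assumption 3(b) then gives stability.

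Conversely, let the grid be stable. By Assumption 3(b), $\Delta_n/\chi$ is a positive unit.

*Step 1: constants at zero frequency.* Listing all angle channels first, write

$$M(0)=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&I+L_{22}\end{bmatrix},\qquad L_{11}\mathbf 1=L_{21}\mathbf 1=0 .$$

The proper principal minors of $L_{11}$ are positive. By row scaling and Lemma 3, there is a positive diagonal $\Lambda$ such that $\Lambda^{-1}L_{11}$ has $n-1$ positive eigenvalues. Define the polynomial $\psi$ by

$$\zeta\,\psi(\zeta,\tau)=\det\begin{bmatrix}\zeta\Lambda+L_{11}&\tau L_{12}\\L_{21}&I+\tau L_{22}\end{bmatrix}.$$

Then $\psi(0,\tau)=\sum_i\Lambda_{ii}m_i(\tau)$, where $m_i(\tau)$ is a convex combination of principal minors of $M(0)$ that omit $\delta_i$. Hence $\psi(0,\tau)>0$ on $[0,1]$.

All $n-1$ roots of $\psi(\cdot,0)$ are negative. Thus there is a $\tau_0>0$ such that $\psi(\cdot,\tau)$ has no roots in $\bar{\mathbb C}_+$ for $\tau\le\tau_0$. For $\tau\ge\tau_0$, the bound $\tau|\zeta|\le d$ forces $|\zeta|\le d/\tau_0$. We can therefore fix $d>0$ such that

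$$\psi(\zeta,\tau)\ne0\qquad\text{for }\zeta\in\bar{\mathbb C}_+,\ \tau\in[0,1],\ \tau|\zeta|\le d.\tag{7}$$

*Step 2: a unit with prescribed endpoints.* Let $\mathcal O$ be the set of pairs $(s,Y)$, with $s\in\Omega$ and $Y$ a complex block-diagonal matrix, such that:

- $(1-\tau)Y+\tau M(s)$ is invertible for all $\tau\in[0,1)$;
- if $s=0$, then also $\Re\,\mathrm{tr}(\mathrm{adj}(M(0))Y)>0$.

This set is open. Away from $(s,\tau)=(0,1)$, invertibility persists by compactness and stability. Near that point, write

$$\det[(1-\tau)Y+\tau M(s)]=(1-\tau)a(s,\tau,Y)+s\,b(s).$$

Here $a$ and $b$ are continuous, $a(0,1,Y)=\mathrm{tr}(\mathrm{adj}(M(0))Y)$, and $b(0)=\Delta_n'(0)>0$. After division by $b(s)$, the right-hand side has positive real part for $\tau<1$.

Expansion in principal minors and Assumption 3(a) show that $(0,Y)\in\mathcal O$ for every positive diagonal $Y$. Since $\Re\chi\ge0$, Corollary 6 gives a block-diagonal unit $\widehat X=K_\epsilon^{-1}$ with graph in $\mathcal O$. We may also assume that the eigenvalues of $\widehat X^{-1}M$ lie in $\mathbb C_+$ on the given frequency band. Multiplying $\widehat X$ by a small positive constant keeps its graph in $\mathcal O$ and makes their real parts exceed $c+1$.

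Now apply Lemma 2 twice, along straight segments. At $\infty$, move $\widehat X(\infty)$ to $M(\infty)$. At $0$, move $\widehat X(0)$ through positive diagonal matrices to $\mathrm{diag}(d\Lambda,I)$. Both segments stay in $\mathcal O$. We obtain a block-diagonal unit, still denoted $\widehat X$, with graph in $\mathcal O$, the same bound on the band, and

$$\widehat X(0)=\mathrm{diag}(d\Lambda,I),\qquad\widehat X(\infty)=M(\infty).$$

*Step 3: the filters.* Fix $\widehat X$ and let $\epsilon>0$ be a new parameter. Put $\varphi=s/(s+\epsilon)$ and

$$\widehat X_\epsilon=\widehat X+\frac{\epsilon\chi}{1+\epsilon s}B_\epsilon,\qquad X=\widehat X_\epsilon E_B(\varphi),\qquad F=W^{-1}\big[(1+s)C_0^{-1}X-H\big],$$

where $B_\epsilon$ is a constant real block-diagonal matrix.

The matrix $F$ is block-diagonal and has no poles in $\bar{\mathbb C}_+$. It vanishes at $0$, because $X(0)=E_B(0)=C_0H(0)$. It is proper, because $X(\infty)=M(\infty)$. Its value at $\infty$ is $W^{-1}C_0^{-1}B_\epsilon$ plus an affine function of $\epsilon$, so a bounded choice of $B_\epsilon$ gives $F(\infty)=I$.

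It follows that $\widehat X_\epsilon\to\widehat X$ uniformly on $\Omega$. For small $\epsilon$, $\widehat X_\epsilon$ is a unit, and

$$\oplus_i\widetilde G_i=\frac{E_B(\varphi)^{-1}\widehat X_\epsilon^{-1}C_0}{1+s}$$

shows that every filter is stabilising. Since $X\to\widehat X$ on the band and $\widetilde L=X^{-1}M-I$, the eigenvalue bound holds as well.

*Step 4: condition (1).* Suppose that $(1-\tau)X(s)+\tau M(s)$ is singular along a sequence $(\epsilon,s,\tau)$ with $\epsilon\to0$, $s\in\Omega\setminus\{0\}$ and $\tau\in[0,1]$. We pass to convergent subsequences as needed. Stability gives $\tau<1$. Also $s\to0$, since $X\to\widehat X$ uniformly away from the origin.

Divide the angle columns by $\varrho=(1-\tau)|\varphi|+\tau\in(0,1]$, and put $w=(1-\tau)\varphi/\varrho$ and $t=\tau/\varrho$. This gives

$$\det\big[\widehat X_\epsilon(s)\,\mathrm{diag}(wI,(1-\tau)I)+M(s)\,\mathrm{diag}(tI,\tau I)\big]=0,\tag{8}$$

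with $|w|+t=1$, $\Re w\ge0$ and $\tau\le t$. Let $(w,t,\tau)\to(w_*,t_*,\tau_*)$.

If $t_*=0$, then $\tau_*=0$, and the determinant in (8) tends to $\det(dw_*\Lambda)\ne0$. Hence $t_*>0$. The limit is then $t_*^n\zeta\psi(\zeta,\tau_*)$, where $\zeta=dw_*/t_*$ satisfies $\tau_*|\zeta|\le d$. By (7), we must have $w_*=0$ and $t_*=1$.

Regard the determinant in (8) as a polynomial in $w$, with the other quantities held fixed. Its coefficients converge, and the linear one tends to $d\psi(0,\tau_*)>0$. In the constant coefficient, the angle columns sum to $tM(s)r=s(M'(0)r+o(1))$. That coefficient is therefore $s(b_*+o(1))$ for some finite $b_*$, and $b_*=\Delta_n'(0)>0$ if $\tau_*=1$. Equation (8) now gives

$$\frac{1-\tau}{\varrho(s+\epsilon)}=\frac ws\ \longrightarrow\ -\frac{b_*}{d\,\psi(0,\tau_*)}.$$

If $\tau_*<1$, the left-hand side is unbounded. If $\tau_*=1$, it has positive real part while its limit is negative. Both cases are impossible. By (2), condition (1) holds for all small $\epsilon$. ∎

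### G. Proof of Proposition 10

*An approximation.* Let $V^c$ be a continuous path of real $2\times2$ matrices on $[0,\infty]$, with positive determinant and equal to $I$ at both ends. We claim that it can be uniformly approximated there by a unit $V$ that satisfies

$$V=I+O(s^2)\ \text{ as }s\to0,\qquad V(\infty)=I,\tag{9}$$

and agrees with $V^c$ at finitely many prescribed points.

By Gram–Schmidt, write

$$V^c=e^{\theta J}\begin{bmatrix}e^{x_1}&x_3\\0&e^{x_2}\end{bmatrix}$$

with continuous real functions that vanish at $s=0$. Approximate these by real polynomials in $z$ having a double zero at $s=0$ and the required values at the other points. The result is entire in $z$ and everywhere invertible. A long Taylor truncation, with a small Hermite interpolation correction, is the required unit.

*A reference grid.* Give both buses the droop law $H_i^0=\gamma\,\mathrm{diag}(s,1+s)$. For $k=0,1,2$, put

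$$D_k=\det(H_i^0+W_i-J+k\Theta^{-1}).$$

Then $D_0=\gamma^2s(1+s)$, $\det A_1=D_1$ and $\det(H+N)=D_0D_2$.

As $\gamma\to\infty$, $D_k/(\gamma(1+s))^2\to\chi$ uniformly near $\Omega$. Its only zero there is $-k/(\gamma(1+\rho^2))+O(\gamma^{-2})$. For large $\gamma$, the grid is therefore stable, $D_1$ has no zeros in $\bar{\mathbb C}_+$, and Assumption 3(b) holds.

The principal minors of $M(0)=E_B(0)+N(0)/\gamma$ with no angle channel are $1+O(\gamma^{-1})$. Those with one angle channel are $1/(\gamma(1+\rho^2))+O(\gamma^{-2})$. So Assumption 3(a) also holds for large $\gamma$. Fix such a $\gamma$, and denote the resulting matrices $A_i$ and $R$ by $A^0$ and $R^0$. Both have positive determinant on $(0,\infty)$.

In each part below, we choose $A_1$ and $R$ by multiplying $A^0$ and $R^0$ on the right by stable factors satisfying (9). We then put

$$A_2=\Theta^{-1}A_1^{-1}(I-R)\Theta^{-1}\tag{10}$$

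and recover the devices from (4). This preserves $H_i(0)$, $H_i'(0)$ and the limit $H_i/s\to\gamma I$. Assumptions 1–3 therefore hold whenever $A_2$ has no poles in $\bar{\mathbb C}_+$. By (5), the grid remains stable if the factor applied to $R^0$ is a unit.

*Part (a).* Take $R=R^0$ and $A_1=A^0V$, where the unit $V$ satisfies (9) and is chosen so that

$$A_1(1)=\Theta(1)^{-1}-J+\eta\,\mathrm{diag}(1,-1).$$

This is possible for small $\eta>0$, because $\Theta(1)^{-1}-J$ is a nonzero combination of $I$ and $J$ and so has positive determinant. Then (10) has no poles in $\bar{\mathbb C}_+$, and $\Delta_1$ has no zeros in $\Omega$. Hence Assumption 4 holds too.

For any scalar filter, $\det(H_1+fW_1)$ equals $-\eta^2-(f(1)-1)^2<0$ at $s=1$ and is positive for large real $s$. Thus $\widetilde G_1$ has a pole in $(1,\infty)$.

*Part (b).* The function $a=1-32s^2/(1+s)^4=1-2(1-z^2)^2$ has exactly two zeros $\alpha<\beta$ in $\Omega$. They are simple and positive, and $a<0$ between them. Put $A_1=A^0\mathrm{diag}(a,1)$.

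Choose a unit $V$ satisfying (9) such that $R=R^0V$ closely approximates $\exp(6\pi J(s-\alpha)/(\beta-\alpha))$ on $[\alpha,\beta]$, with $R(\alpha)=R(\beta)=I$. The two simple poles of $A_1^{-1}$ cancel in (10). The grid is thus stable and satisfies Assumptions 1–3. Neither $G_i$ vanishes at a finite positive point, so stabilising filters exist by Proposition 4.

For a real $2\times2$ matrix $Y$, define

$$\kappa(Y)=Y_{11}+Y_{22}+j(Y_{21}-Y_{12}).$$

Then $|\kappa(Y)|^2\ge4\det Y$ and $\kappa(e^{\theta J})=2e^{j\theta}$. By construction, $\arg\kappa(R(s))$ increases by $6\pi$ from $\alpha$ to $\beta$.

Suppose that some filters are certifying. Put $\widetilde H_i=H_i+W_iF_i$ and

$$R_\xi=I-(A_1+\xi\widetilde H_1)\Theta(A_2+\xi\widetilde H_2)\Theta .$$

By (2) with $\tau=1/(1+\xi)$, and the determinant identity in (5), $R_\xi(s)$ is invertible on the strip $\xi\ge0$, $s\in[\alpha,\beta]$. Its determinant is positive there by continuity from $\xi=0$. Hence $\kappa(R_\xi(s))$ has a continuous argument on the strip.

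Since $F_1$ is stabilising, $\det\widetilde H_1$ has no zeros on $(0,\infty)$, and so it is positive there. Also $\det A_1\le0$ on $[\alpha,\beta]$. The larger root $\xi_1(s)$ of the quadratic $\det(A_1+\xi\widetilde H_1)$ is therefore real, nonnegative and continuous on that interval.

On the curve $\xi=\xi_1(s)$, the matrix $R_\xi$ has an eigenvalue $1$ and positive determinant, so $\Re\kappa=\mathrm{tr}\,R_\xi>0$. The argument changes by less than $\pi$ along this curve.

For fixed $s$, $\kappa(R_\xi(s))$ is a polynomial of degree at most two in $\xi$ with no zeros in $[0,\infty)$. Its argument changes by less than $2\pi$ between $0$ and $\xi_1(s)$.

Now travel from $(\xi,s)=(0,\alpha)$ to the curve, along it, and back to $(0,\beta)$. The total change of argument is less than $2\pi+\pi+2\pi=5\pi$. This contradicts the change of $6\pi$ along $\xi=0$. ∎
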